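\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\title{The Price of Tractability in Data-Driven Network Design\\ with Zero-One Failures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study two-stage multi-commodity network design on undirected networks whose nodes and links fail according to the worst distribution in a Wasserstein ball around the data. We determine how much a tractable approximation must lose in cost when it is compared with the exact model at a larger radius. For a network with $n$ nodes and links and any $1\le k\le\log_4 n$, the continuous relaxation, which is a linear program, finds a design whose worst-case cost is $O(k)$ times the optimum for a radius $n^{1/k}$ times larger. This trade-off is tight for all $k\le\sqrt{\ln n}$, even after $n^{1/3}$ rounds of lift-and-project. Assuming the Unique Games Conjecture and the Exponential Time Hypothesis, every polynomial-time method that loses only a constant factor in cost must inflate the radius by $n^{\Omega(1/\ln\ln n)}$.
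\end{abstract}

\section{Motivation}

Networks are designed against failures that are rare, correlated and mostly absent from the historical record. Subramanyam, El Tonbari and Kim~\cite{SEK} proposed to minimize the worst-case expected cost over a Wasserstein ball of radius $\eps$ around $N$ observed failure patterns. The resulting problem is NP-hard in general, and they replace it by conservative lift-and-project approximations.

These approximations perform well in their experiments, but their general guarantee on quality is asymptotic and requires $N\eps\to0$ \cite[Theorem~5]{SEK}. The radii for which they prove statistical validity satisfy $N\eps\to\infty$. Three questions remain. How conservative can the approximation be at a fixed radius? Do higher levels of the hierarchy improve the worst case? Could a different tractable method do much better?

The radius is a tuning parameter. An approximation that behaves like the exact model at a somewhat larger radius is therefore still useful, as the following example shows.

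\begin{example}\label{ex}
Take a $3$-regular expander on $n$ nodes, with free capacity and one unit of demand spread evenly over all pairs. Suppose that no failure has been observed. Disconnecting a fraction $\delta$ of the pairs takes $\Omega(\delta n)$ link failures, and the worst-case expected shortfall is $\Theta(\eps/n)$ for small $\eps$. The continuous relaxation in effect forbids rerouting (Remark~\ref{rem:static}). A typical route has $\Omega(\ln n)$ links, and the relaxation reports $\Theta(\eps\ln n/n)$. The ratio is unbounded, but a logarithmic change of radius accounts for all of it.
\end{example}

One might expect that a polylogarithmic change of radius always leaves at most a constant factor. We show that this is false once capacity has a price, and we find the correct trade-off.

\section{Distributionally Robust Design of Failure-Prone Networks}

Let $G=(V,E)$ be an undirected network. Its $n=|V|+|E|$ nodes and links are called \emph{components}. An arbitrary set of $M$ components is failure prone, and their states form a vector $\xi\in\{0,1\}^M$, where $1$ means failure. We write $\xi_j=0$ for every other component $j$. Commodity $k$ has demand $b_k\ge0$ between distinct nodes $s_k$ and $s'_k$. We make two modeling assumptions.
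\begin{itemize}
\item[\textbf{(A1)}] In the first stage, any link capacities $x\in\mathbb{R}^E_+$ can be bought at cost $c^\top x$, where $c\ge0$. The capacity of a link is shared by both directions and all commodities.
\item[\textbf{(A2)}] In the second stage, flow is routed fractionally through the surviving components. The loss $\Q(x,\xi)$ is the least total unserved demand. Thus the shortfall penalty is the same for all commodities and is scaled to one.
\end{itemize}
Let $\hat\P_N$ be the empirical distribution of the observations $\hat\xi^{(1)},\dots,\hat\xi^{(N)}$. Let $d_W$ be the type-1 Wasserstein distance on $\{0,1\}^M$ induced by $\|\cdot\|_1$. The design problem is
\begin{equation}\label{eq:dro}
v^\star(\eps)=\min_{x\ge0}F(x,\eps),\qquad
F(x,\eps)=c^\top x+\sup_{\P:\,d_W(\P,\hat\P_N)\le\eps}\E_\P[\Q(x,\xi)].
\end{equation}
This is the undirected form of the design model in \cite[Section~5.2]{SEK}, without routing costs or upper limits on capacity. Remark~\ref{rem:scope} discusses other variants.

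\subsection{Approximation factor and radius inflation}

An upper bound $v(\eps)\ge v^\star(\eps)$ has \emph{factor $\beta$ at inflation $\kappa$} if
\[
v(\eps)\le\beta\,v^\star(\kappa\eps).
\]
For $\kappa=1$ this is the usual approximation ratio. If radii are chosen proportional to $N^{-1/2}$, then $\kappa\eps$ is the radius that one would use with $N/\kappa^2$ observations.

\subsection{Contributions}

Linhares and Swamy~\cite{LSw} gave approximation algorithms for Wasserstein models with exponentially many scenarios, using a related two-parameter notion of approximation. Their applications are covering problems such as set cover and facility location. Awasthi, Goyal and Lu~\cite{AGL} bound the value of adaptivity in robust packing problems.

The inner problem of~\eqref{eq:dro} is a Lagrangian form of flow interdiction. For one commodity it is a minimum cut problem~\cite{Burch}, and related multi-commodity and packing problems are treated in~\cite{CMVZ,DG}. With free capacity, no observed failures and small $\eps$, it is the sparsest cut problem. The logarithmic flow-cut gap~\cite{LR} therefore corresponds to constant $\kappa$, and the hardness of sparsest cut~\cite{CKKRS,KV} rules out $\beta$ and $\kappa$ both being constant. Neither result excludes a constant factor at logarithmic inflation. To our knowledge, the trade-off beyond that point has not been studied.

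We prove three results.
\begin{enumerate}
\item The continuous relaxation has factor $O(1+\ln n/\ln\kappa)$ at every inflation $\kappa\ge4$, for all data and all radii (Theorem~\ref{thm:upper}).
\item This bound is tight for constant $\kappa$ and for all $\kappa\ge e^{\sqrt{\ln n}}$. It remains tight at level $n^{1/3}$ of the Lov\'asz--Schrijver hierarchies used in~\cite{SEK}, and of stronger hierarchies (Theorem~\ref{thm:lower}).
\item Under standard complexity assumptions, no polynomial-time method has a constant factor at inflation $n^{o(1/\ln\ln n)}$. This applies both to computing an upper bound and to finding a design (Theorem~\ref{thm:hard}).
\end{enumerate}
Section~\ref{sec:rep} sets up the relaxations, Section~\ref{sec:lp} analyzes them, and Section~\ref{sec:hard} treats arbitrary algorithms. Earlier techniques are credited where they are used. The longer proofs are in the appendices.

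\paragraph{Notation.}
We write $[m]=\{1,\dots,m\}$ and use $\I[\cdot]$ for indicators. A pseudometric may vanish on distinct points. For a function $d$ on pairs and an edge $e=uw$, we write $d(e)=d(u,w)$. The closed ball of radius $r$ around $u$ in a pseudometric $\rho$ is $\mathcal{B}(u,r)$. Constants hidden in $O$, $\Omega$ and $\Theta$ are absolute, except in hardness statements, where they may depend on the approximation factor.

\section{Mixed-Integer Representation}\label{sec:rep}

Let $\dist_{\ell,\xi}$ be the shortest-path distance in the surviving network under link lengths $\ell$. It is infinite when no path survives. Linear programming duality gives
\begin{equation}\label{eq:Q}
\Q(x,\xi)=\max_{\ell\ge0}\Big\{\sum_k b_k\min\{1,\dist_{\ell,\xi}(s_k,s'_k)\}-x^\top\ell\Big\}
\end{equation}
and, as in \cite[Lemma~1]{SEK},
\begin{equation}\label{eq:dual}
v^\star(\eps)=\min_{x\ge0,\,\alpha\ge0}\;c^\top x+\alpha\eps+\frac1N\sum_{i=1}^N\max_{\xi\in\{0,1\}^M}\big\{\Q(x,\xi)-\alpha\|\xi-\hat\xi^{(i)}\|_1\big\}.
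\end{equation}
Every term in~\eqref{eq:dual} is non-negative. In particular, $v^\star(\kappa\eps)\le\kappa v^\star(\eps)$ for $\kappa\ge1$.

Since distances in~\eqref{eq:Q} are truncated at one, deleting a component has the same effect as giving it length one. Let $\Z^0$ be the polyhedron of all $(\xi,\ell,\pi)$ with $\xi\in[0,1]^M$, $\ell\ge0$ and
\begin{equation}\label{eq:Z}
\pi^k_{s_k}\le\xi_{s_k},\qquad \pi^k_{s'_k}\le1,\qquad \pi^k_w-\pi^k_u\le\ell_e+\xi_e+\xi_w
\end{equation}
for every commodity $k$ and both orientations $(u,w)$ of every link $e$. Let $\Z$ consist of the points of $\Z^0$ with binary $\xi$. This is the penalty reformulation of \cite[Corollary~2]{SEK} with penalty parameter one. A larger parameter would only weaken the relaxations.

We use a deliberately strong hierarchy. For $t\ge1$, let $\Z^t$ be the set of means of finitely supported random vectors $\tilde z=(\tilde\xi,\tilde\ell,\tilde\pi)$ with $\tilde\xi\in\{0,1\}^M$ such that
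\begin{equation}\label{eq:level}
\E[p(\tilde\xi)\,g(\tilde z)]\ge0
\end{equation}
for every inequality $g\ge0$ defining $\Z^0$ and every polynomial $p$ of degree at most $t$ that is non-negative on $\{0,1\}^M$.

\begin{lemma}[Comparison of hierarchies]
The set $\Z^t$ contains $\Z$ and is contained in level $t$ of the linear and positive semidefinite Lov\'asz--Schrijver hierarchies of \cite[Section~4.1]{SEK}.
\end{lemma}
\begin{proof}
Constant random vectors give the first inclusion. For the second, conditioning $\tilde z$ on either value of $\tilde\xi_j$ preserves~\eqref{eq:level} with $t-1$ in place of $t$. By induction, $\E[\tilde\xi_j\tilde z]$ and $\E[(1-\tilde\xi_j)\tilde z]$ form the decomposition of $\E[\tilde z]$ that the Lov\'asz--Schrijver operator requires. The matrix $\E[\tilde\xi\tilde\xi^\top]$ is symmetric and dominates $\E[\tilde\xi]\E[\tilde\xi]^\top$.
\end{proof}

Condition~\eqref{eq:level} also covers Sherali--Adams multipliers, which are products of $t$ literals, and Lasserre-type multipliers, which are squares of polynomials in $\xi$ of degree at most $t/2$. The level-$t$ approximation is
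\begin{equation}\label{eq:vt}
v^t(\eps)=\inf_{x\ge0,\,\alpha\ge0}\;c^\top x+\alpha\eps+\frac1N\sum_{i=1}^N\sup_{(\xi,\ell,\pi)\in\Z^t}\Big\{\sum_kb_k\pi^k_{s'_k}-x^\top\ell-\alpha\|\xi-\hat\xi^{(i)}\|_1\Big\}.
\end{equation}
Replacing $\Z^t$ by $\Z$ recovers~\eqref{eq:dual}, so $v^\star\le v^t\le v^0$. The norm is affine on $[0,1]^M$. Dualizing the suprema therefore turns the case $t=0$ into a linear program of polynomial size, whose optimal design $x^0$ satisfies $F(x^0,\eps)\le v^0(\eps)$.

\begin{remark}[Interpretation of the continuous relaxation]\label{rem:static}
The linear program chooses capacities, a threshold $\alpha$ and one routing per observation. It pays the sample average cost, plus $\alpha\eps$, plus the sample average of the total load in excess of $\alpha$ on failure-prone components. It never plans a rerouting for an unobserved failure.
\end{remark}

\section{Lift-and-Project Approximations}\label{sec:lp}

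\subsection{Guarantee for the continuous relaxation}

\begin{theorem}[Approximation guarantee]\label{thm:upper}
Let $\kappa\ge4$ and $\beta=10+24(1+\ln 3n)/\ln\kappa$. For every network, every dataset and every $\eps\ge0$,
\[
v^\star(\eps)\le F(x^0,\eps)\le v^0(\eps)\le\beta\,v^\star(\kappa\eps).
\]
\end{theorem}
\begin{proof}Given in Appendix~\ref{app:proofs}.\end{proof}

Taking $\kappa=4$ gives an ordinary $O(\ln n)$-approximation, and taking $\kappa=n^{1/k}$ gives factor $O(k)$.

A point of $\Z^0$ defines a metric in which link lengths and fractional failures are mixed. We round it to a random metric that vanishes on most short distances, and we let a component fail only where the new metric does not vanish.

\begin{lemma}[Sparse rounding of a metric]\label{lem:round}
Let $(X,\rho)$ be a finite pseudometric space, let $\kappa\ge4$, and let $\beta\ge10+24(1+\ln|X|)/\ln\kappa$. There is a random pseudometric $d$ on $X$ such that, for all $u,w\in X$, $g\ge1$ and $\delta\ge0$:
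\begin{enumerate}
\item[(i)] $\E\min\{g,d(u,w)\}\ge\min\{g,\rho(u,w)\}$;
\item[(ii)] $\E\,d(u,w)\le\beta\rho(u,w)$;
\item[(iii)] with probability at least $1-\beta\kappa\delta$, $d$ vanishes on all pairs in $\mathcal{B}(u,\delta)$.
\end{enumerate}
\end{lemma}
\begin{proof}Given in Appendix~\ref{app:proofs}.\end{proof}

The proof combines the random-order clustering of~\cite{CKR}, a radius drawn from a wide range as in~\cite{FHRT,LN}, and the summation of ball growth over scales from~\cite{FRT}. A related rounding problem, which limits the number of clusters instead of the probability of separation, is studied in~\cite{CT}.

\begin{remark}[Other variants of the model]\label{rem:scope}
Suppose that the shortfall penalties vary in $[1,g]$ and the penalty parameter is $g$. The same proof, with fractional failures multiplied by $g$ and distances truncated at $g$, gives factor $\beta$ at inflation $g\kappa$. Routing costs of at most $\gamma c_e$ per unit on each link $e$ can be charged to the capacities, which multiplies the factor by $1+\gamma$. Theorem~\ref{thm:upper} fails for directed networks, where the flow-cut gap of sparsest cut is polynomial~\cite{CK}.
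\end{remark}

\subsection{Tightness at higher levels}

\begin{theorem}[Tightness]\label{thm:lower}
There is a constant $c_0>0$ such that, for all sufficiently large $n$ and all $0\le t\le n^{1/3}$, each of the following holds on some instance with at most $n$ components and $v^t(\eps)>0$, simultaneously for all $\kappa\ge1$:
\[
\text{(i)}\quad v^t(\eps)\ge\frac{c_0\ln n}{\sqrt{\ln n}+\ln\kappa}\,v^\star(\kappa\eps),
\qquad\qquad
\text{(ii)}\quad v^t(\eps)\ge\frac{c_0\ln n}{\kappa}\,v^\star(\kappa\eps).
\]
In both instances only links can fail, and no failure has been observed.
\end{theorem}
\begin{proof}Given in Appendix~\ref{app:proofs}.\end{proof}

All our hard instances have the same form. Start with a loopless multigraph $(X,\mathcal{E})$, edge weights $a_e\ge0$, and commodities with endpoints in $X$. For a function $d$ on pairs, put
\[
A(d)=\sum_{e\in\mathcal{E}}a_e\,d(e),\qquad B(d)=\sum_kb_k\,d(s_k,s'_k).
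\]
The \emph{two-layer network} with parameters $S$ and $L$ joins the ends of each $e\in\mathcal{E}$ by one reliable link of price $c_e$ and by $\lceil Sa_e\rceil$ internally disjoint \emph{chains}. A chain is a path of $L$ failure-prone links of price zero. All nodes are reliable, $N=1$, and $\hat\xi^{(1)}=0$.

\begin{lemma}[Two-layer networks]\label{lem:layer}
\begin{enumerate}
\item[(i)] Let $C_1,C_2\ge0$. If $B(d)\le C_1A(d)+C_2A(\I[d>0])$ for all pseudometrics $d\le1$ on $X$, then $v^\star(\eps)\le C_1\sum_ec_ea_e+C_2\eps/S$ for all $\eps\ge0$.
\item[(ii)] Let $\rho\le1/4$ be a metric on $X$, let $c_e=\rho(e)$, and let $L=4t^2$ with $t\ge1$. Then $v^t(\eps)\ge B(\rho)$ whenever $\eps\ge4SA(\rho)+|\mathcal{E}|$.
\end{enumerate}
\end{lemma}
\begin{proof}Given in Appendix~\ref{app:proofs}.\end{proof}

Part (ii) holds because a polynomial of low degree cannot detect whether a long chain contains a failure. This is the approximate degree argument of~\cite{NS}.

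To verify the hypothesis of part (i), we use the increasing concave function $\psi(r)=r\ln(e/r)$ on $[0,1]$, with $\psi(0)=0$. It charges a path for all of its length outside its longest edge.

\begin{lemma}[Entropy inequalities]\label{lem:psi}
Let $r,r_1,\dots,r_L\in[0,1]$ with $r\le\sum_lr_l$, and let $\kappa\ge1$. Then
\begin{align}
\sum_l\psi(r_l)-\psi(r)&\ge\sum_lr_l-\max_lr_l,\label{eq:ent}\\
\psi(r)&\le r\ln\kappa+\kappa^{-1}\I[r>0].\label{eq:tan}
\end{align}
In particular, $\psi\circ d$ is a pseudometric whenever $d\le1$ is one.
\end{lemma}
\begin{proof}
Put $s=\sum_lr_l$ and $a=\max_lr_l$; we may assume $a>0$. Then $\sum_l\psi(r_l)\ge s\ln(e/a)$. If $s\le1$, the left side of~\eqref{eq:ent} is at least $s\ln(s/a)\ge s-a$. If $s>1$, it is at least $s-1+\ln(1/a)\ge s-a$. For $r>0$, inequality~\eqref{eq:tan} compares $\psi$ with its tangent at $1/\kappa$.
\end{proof}

\begin{lemma}[Folded plane]\label{lem:fold}
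For every $m\ge1$ there are a metric space $(X,\rho)$ with $|X|=O(8^m)$ and $\rho\le1/4$, weights $a_e$ on its pairs with $\sum_ea_e=O(2^m)$, and commodities, such that $A(\rho)\le3/2$, $B(\rho)\ge2^{-13}m$, and
\[
B(d)\le3\sqrt m\,A(d)+2A(\psi\circ d)\qquad\text{for every pseudometric }d\le1\text{ on }X.
\]
\end{lemma}
\begin{proof}Given in Appendix~\ref{app:proofs}.\end{proof}

The space is a plane in which discs are doubled at $m$ scales. It is a variant of the diamond-fold of Lee and Sidiropoulos~\cite{LSi}, and we sum defects in the triangle inequality over scales as in~\cite{CKN,LSi}. Those works concern cut metrics, for which the sharp order $\sqrt m$ was first obtained in the Heisenberg group~\cite{NY}. We need an inequality for all pseudometrics, and obtain it from an alternating sum around an odd star polygon together with~\eqref{eq:ent}.

\section{Computational Complexity}\label{sec:hard}

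Theorem~\ref{thm:lower} concerns one family of relaxations. The next result applies to all algorithms. It assumes the Unique Games Conjecture (UGC), of which a proof has been announced~\cite{OAI}. It also assumes the Exponential Time Hypothesis (ETH), in the form that 3SAT with $\nu$ variables cannot be solved in time $2^{o(\nu)}$.

\begin{theorem}[Almost polynomial inflation is necessary]\label{thm:hard}
Assume UGC and ETH. For every constant $\beta\ge1$ there is $c_\beta>0$ such that, with $\kappa=n^{c_\beta/\ln\ln n}$, no polynomial-time algorithm can do either of the following on all instances:
\begin{enumerate}
\item[(i)] compute a number between $v^\star(\eps)$ and $\beta v^\star(\kappa\eps)$;
\item[(ii)] compute a design $x$ with $F(x,\eps)\le\beta v^\star(\kappa\eps)$.
\end{enumerate}
This holds even if only links can fail and no failure has been observed.
\end{theorem}
\begin{proof}Given in Appendix~\ref{app:hard}.\end{proof}

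The reduction substitutes a layered gadget into itself $m$ times. Such substitution was used for constant-factor hardness of sparsest cut in~\cite{GTW}, and layered gadgets of this shape appear in~\cite{JLM}. In our setting the function $\psi$ turns a constant gap for the gadget into a gap of $e^{\Omega(m)}$ in the radius. Table~\ref{tab} collects the three theorems.

\begin{table}[ht]
\centering
\caption{Worst-case approximation factors. The last column assumes UGC and ETH.}\label{tab}
\begin{tabular}{lll}
\toprule
Inflation $\kappa$ & Levels $0\le t\le n^{1/3}$ & Constant factor in polynomial time\\
\midrule
constant & $\Theta(\ln n)$ & impossible\\
from $e^{\sqrt{\ln n}}$ to $n^{o(1/\ln\ln n)}$ & $\Theta(\ln n/\ln\kappa)$ & impossible\\
$n^{1/k}$ with $k\ge1$ fixed & $\Theta(k)$ & attained at level $0$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}

On undirected networks, the simplest approximation of~\cite{SEK} has a guarantee at every sample size and radius. In the ranges covered by Theorem~\ref{thm:lower}, polynomially many rounds of lifting improve its worst case by at most a constant factor. No polynomial-time method can reach a constant factor without almost polynomial inflation.

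Two quantitative gaps remain. Our bounds for the relaxations do not match when $\kappa$ is unbounded and $\ln\kappa=o(\sqrt{\ln n})$. For a fixed factor, the exponents in Theorems~\ref{thm:upper} and~\ref{thm:hard} differ by a factor of order $\ln\ln n$. The results also do not cover the conic power flow model of~\cite{SEK}.

\appendix

\section{Complexity analysis}\label{app:hard}

\subsection{A hard problem on graphs of bounded degree}

We use three published results.
\begin{itemize}
\item[\textbf{(F1)}] \cite[Section~3]{KR}. A unique game is a bipartite multigraph with sides $U,U'$ and a permutation $\sigma_e$ of $[R]$ on each edge. A labeling $\lambda:U\cup U'\to[R]$ satisfies $e=(u,w)$ if $\lambda(w)=\sigma_e(\lambda(u))$. Under UGC, for every $\zeta>0$ there is $R$ such that the following cases are NP-hard to distinguish, even if all vertices of $U$ have equal degree. Either some labeling satisfies all edges at a $1-\zeta$ fraction of $U$, or no labeling satisfies more than a $\zeta$ fraction of the edges.

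\item[\textbf{(F2)}] \cite[Theorem~3.1]{DMR}, applied to the simple random walk on an odd cycle. For odd $q\ge3$ and $\mu>0$ there are $\gamma_0,\tau,k>0$, independent of $R$, with the following property. If $g:\mathbb{Z}_q^R\to[0,1]$ has mean at least $\mu$ and all its degree-$k$ influences are below $\tau$, then $\E[g(y)g(y+\omega)]\ge\gamma_0$ for independent uniform $y\in\mathbb{Z}_q^R$ and $\omega\in\{\pm1\}^R$. The degree-$k$ influence of coordinate $i$ is the sum of $|\hat g(a)|^2$ over all $a$ with $a_i\ne0$ and at most $k$ nonzero entries. Each influence is convex in $g$ and at most one, and their sum is at most $k$.

\item[\textbf{(F3)}] \cite{BSS}. Given a weighted graph on $h$ vertices and $\vartheta\in(0,1)$, one can find in deterministic polynomial time a reweighted subgraph with $O(h/\vartheta^2)$ edges that preserves every cut weight within a factor $1\pm\vartheta$.
\end{itemize}

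The next lemma follows the almost-coloring reduction of~\cite{DMR} and then sparsifies, an idea also used in~\cite{AKS}. What matters for us is that the degree bound does not depend on $\zeta$. Graphs may have loops here, and a vertex with a loop is its own neighbor.

\begin{lemma}\label{lem:cycle}
Assume UGC. For every odd $q\ge3$ and $\eta\in(0,1)$ there is $\Delta$ such that, for every $\zeta>0$, the following cases are NP-hard to distinguish for graphs $\Gamma$ in which each vertex has at most $\Delta$ neighbors.
\begin{itemize}
\item[] \textsc{Yes}: there is a map $\varphi$ from a $1-\zeta$ fraction of the vertices to $\mathbb{Z}_q$ with $\varphi(u)-\varphi(w)=\pm1$ on every edge $uw$ inside its domain.
\item[] \textsc{No}: every independent set contains at most an $\eta$ fraction of the vertices.
\end{itemize}
\end{lemma}
\begin{proof}
Take $\gamma_0,\tau,k$ from (F2) with $\mu=\eta/4$. We may assume $\zeta\le\eta\tau^2/(32k)$. Given a game from (F1), let $V_\Gamma=U\times\mathbb{Z}_q^R$. Choose $w\in U'$ with probability proportional to its degree, two independent uniform edges $e=(u,w)$ and $e'=(u',w)$ at $w$, and $y,\omega$ as in (F2). Join $(u,y\circ\sigma_e)$ to $(u',(y+\omega)\circ\sigma_{e'})$. This distribution defines edge weights of total one. In the first case of (F1), the map $\varphi(u,y)=y_{\lambda(u)}$, defined for those $u$ whose edges are all satisfied, has the \textsc{Yes} property. It keeps this property in every spanning subgraph.

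In the second case, let $I\subseteq V_\Gamma$ have density at least $\eta/2$. Put $g_u(y)=\I[(u,y)\in I]$, and let $g_w(y)$ be the average of $g_u(y\circ\sigma_e)$ over the edges $e=(u,w)$ at $w$. The edge weight inside $I$ is $\E[g_w(y)g_w(y+\omega)]$. With probability at least $\eta/4$ over $w$, the mean of $g_w$ is at least $\eta/4$.

Let $p$ be the probability that $g_w$ has a coordinate of influence at least $\tau$, and label each such $w$ by such a coordinate $i$. By convexity, at least a $\tau/2$ fraction of its edges $e=(u,w)$ are such that $\sigma_e^{-1}(i)$ has influence at least $\tau/2$ on $g_u$. Each $g_u$ has at most $2k/\tau$ such coordinates. Labeling $u$ by a random one satisfies a fraction at least $p\tau^2/(4k)$ of the edges in expectation. Hence $p\le\eta/8$, and by (F2) the weight inside $I$ is at least $\gamma=\eta\gamma_0/8$.

Keep all loops and apply (F3) to the other edges with $\vartheta=\gamma/2$. Their weight inside $I$ equals $\frac12\big(\sum_{u\in I}\mathrm{cut}(\{u\})-\mathrm{cut}(I)\big)$, so it changes by at most $3\vartheta/2<\gamma$. Thus every set of density at least $\eta/2$ still contains an edge or a loop. For some $\Delta=O(1/(\eta\gamma^2))$, at most an $\eta/2$ fraction of the vertices have more than $\Delta$ neighbors. Deleting all edges at these vertices gives $\Gamma$, whose independent sets have density less than $\eta$.
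\end{proof}

\subsection{The layered gadget}

Fix an odd $q\ge3$. Put $T=2q-1$ and $\eta=1/T$, take $\Delta$ from Lemma~\ref{lem:cycle}, and then put $\zeta=\frac12(\Delta+1)^{-q}$. Let $\Gamma$ be an instance with these parameters. Its double cover has vertex set $V_\Gamma\times\{+,-\}$, where $(u,+)$ and $(w,-)$ are neighbors if $u$ and $w$ are neighbors in $\Gamma$.

The directed multigraph $H$ has terminals $s,s'$ and a vertex $(p,h)$ for every vertex $p$ of the double cover and every $h\in[T]$. For each $p$ it has:
\begin{itemize}
\item $\Delta+1$ parallel edges from $s$ to $(p,1)$, and as many from $(p,T)$ to $s'$;
\item for each $h<T$, one edge from $(p,h)$ to $(p',h+1)$ for every neighbor $p'$ of $p$, and $\Delta+1-\deg p\ge1$ parallel edges from $(p,h)$ to $(p,h+1)$.
\end{itemize}
There are $T+1$ layers of $W=2|V_\Gamma|(\Delta+1)$ edges each. All interior in-degrees and out-degrees are equal. The random walk $P$ from $s$ to $s'$ therefore uses a uniformly distributed edge of each layer.

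Let $A_H(d)=W^{-1}\sum_ed(e)$, which is the expected length of $P$. Let $B_H(d)$ be the average of $d$ over the \emph{twin pairs} $\{((u,+),h),((u,-),h)\}$, where $u\in V_\Gamma$ and $h\in[T]$.

\begin{lemma}\label{lem:gadget}
Let $C=2+8(T+1)(\Delta+1)$, and let $d\le1$ be any pseudometric on the vertices of $H$.
\begin{enumerate}
\item[(i)] We have $d(s,s')\le A_H(d)$ and $B_H(d)\le2A_H(d)$.
\item[(ii)] In the \textsc{No} case, $B_H(d)\le\frac3Td(s,s')+C\big[A_H(\psi\circ d)-\psi(d(s,s'))\big]$.
\item[(iii)] In the \textsc{Yes} case, there is a random vertex set $\Omega$ with $s\in\Omega$ and $s'\notin\Omega$ such that no edge enters $\Omega$, each edge leaves $\Omega$ with probability exactly $1/(T+1)$, and the expected fraction of twin pairs separated by $\Omega$ is at least $1/16$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Every vertex of $P$ is at distance at most the length of $P$ from $s$. Take expectations and use the triangle inequality through $s$.

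(ii) Put $\delta=d(s,s')$. Let $\sigma(P)$ be the length of $P$ minus the length of one longest edge, and let $\bar\sigma=\E\,\sigma(P)$. By~\eqref{eq:ent}, $\bar\sigma\le A_H(\psi\circ d)-\psi(\delta)$. The vertices of $P$ before the longest edge are within $\sigma(P)$ of $s$, and those after it are within $\sigma(P)$ of $s'$. Hence the distance to the nearer terminal averages at most $\bar\sigma$ on every layer of vertices.

Let $\Omega=\{w:d(w,s)\le d(w,s')\}$, and let $\phi$ be the fraction of twin pairs that it separates. Connecting each twin to its nearer terminal gives
\begin{equation}\label{eq:twin}
B_H(d)\le2\bar\sigma+\delta\phi.
\end{equation}

Suppose that $P$ contains an edge entering $\Omega$. Either its tail lies before the longest edge, or its head lies after it. In the first case the tail is within $\sigma(P)$ of $s$ and is nearer to $s'$. In the second case the head is within $\sigma(P)$ of $s'$ and is at least as near to $s$. Either way, $\delta\le2\sigma(P)$. If $\chi$ edges of $H$ enter $\Omega$, then $P$ contains $\chi/W$ of them in expectation, and never more than $T+1$. Therefore
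\begin{equation}\label{eq:back}
\delta\chi/W\le2(T+1)\bar\sigma.
\end{equation}

Call $u\in V_\Gamma$ \emph{clean} if no edge entering $\Omega$ touches a vertex $((u,\pm),h)$. All but at most $2\chi$ vertices are clean. For clean $u$ and $p=(u,\pm)$, there is $f(p)\in\{0,\dots,T\}$ such that $(p,h)\in\Omega$ exactly when $h\le f(p)$. Moreover, $|f(p)-f(p')|\le1$ for neighbors $p,p'$ lying over clean vertices. Put $g(u)=f(u,+)-f(u,-)$. For clean neighbors $u,w$,
\[
|g(u)+g(w)|\le|f(u,+)-f(w,-)|+|f(w,+)-f(u,-)|\le2.
\]
So $\{g\ge2\}$ and $\{g\le-2\}$ are independent sets. Since $|g(u)|$ counts the separated twin pairs over $u$, we get $\phi\le1/T+2\eta+2\chi/|V_\Gamma|$. Together with~\eqref{eq:twin} and~\eqref{eq:back}, this yields $B_H(d)\le3\delta/T+C\bar\sigma$.

(iii) For $u$ in the domain of $\varphi$, let $\Phi(u,+)$ and $\Phi(u,-)$ be the even and the odd element of $\mathbb{Z}_{2q}$ that are congruent to $\varphi(u)$ modulo $q$. They are antipodal on the cycle $\mathbb{Z}_{2q}$, and neighbors in the double cover have adjacent images. Let $f_0(p)$ be the cycle distance from $\Phi(p)$ to a uniformly random base point. Then
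\[
\E|f_0(u,+)-f_0(u,-)|=\frac1q\Big(q+\sum_{j=1}^{q-1}|2j-q|\Big)=\frac{q^2+1}{2q}\ge\frac q2.
\]

Let $r(u)$ be the distance in $\Gamma$ from $u$ to the complement of the domain of $\varphi$. Put $f_1(u,\pm)=\min\{f_0(u,\pm),r(u)\}$ on the domain and $f_1=0$ off it. Now $f_1$ changes by at most one between \emph{all} neighbors. It equals $f_0$ over every $u$ with $r(u)\ge q$. By the choice of $\zeta$, at least half of the vertices of $\Gamma$ have this property.

Let $\mathrm{tri}$ be the $4q$-periodic sequence that repeats $0,1,\dots,T,T,\dots,1,0$. Put $f(p)=\mathrm{tri}(f_1(p)+\omega)$ with an independent uniform shift $\omega\in[4q]$, and let $\Omega=\{s\}\cup\{(p,h):h\le f(p)\}$. No edge enters $\Omega$, because $f$ changes by at most one between neighbors.

An edge from $(p,h)$ to $(p',h+1)$ leaves $\Omega$ exactly when $f(p)\ge h\ge f(p')$. If $f_1(p)=f_1(p')$, this means $f(p)=h$. Otherwise it means that $(f(p),f(p'))$ is $(h+1,h)$ or $(h,h-1)$. Edges at $s$ and at $s'$ leave $\Omega$ when $f(p)=0$ and $f(p)=T$, respectively. In every case exactly two of the $2(T+1)$ shifts qualify.

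Finally, two integers at distance at most $q$ are shifted into the same strictly monotone run of $\mathrm{tri}$ with probability at least $1/2$. The expected fraction of separated twin pairs is thus at least $\frac1T\cdot\frac12\cdot\frac12\cdot\frac q2\ge\frac1{16}$.
\end{proof}

\subsection{The reduction}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We may assume that $\beta$ is an integer. Choose $q$ with $T>160\beta$, and put $\theta=1/(64\beta)$. Given a 3SAT formula with $\nu$ variables, construct $\Gamma$ and $H$, which have size $\nu^{O(1)}$. Let $m=\lceil\sqrt\nu\,\rceil$.

Let $H_0$ be a single directed edge. Obtain $H_i$ from $H_{i-1}$ by replacing every edge with a copy of $H$, identifying its tail with $s$ and its head with $s'$. Let $(X,\mathcal{E})$ be $H_m$ with directions ignored. Define
\[
A_i(d)=W^{-i}\sum_{e\in H_i}d(e),\qquad B_i(d)=W^{1-i}\sum_{e\in H_{i-1}}B_H(d\text{ restricted to the copy replacing }e).
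\]
Take $a_e=W^{-m}$, so that $A=A_m$, and choose the commodities so that $B=\sum_{i=1}^mB_i$. Form the two-layer network with $L=1$, $S=\eps=W^m$ and $c_e=\theta(T+1)^{-m}$. Then $\sum_ec_ea_e=\theta$.

Lemma~\ref{lem:gadget}(i) gives $A_{i-1}(d)\le A_i(d)$ and $B(d)\le2mA(d)$. By Lemma~\ref{lem:layer}(i), in both cases and for every $\kappa$,
\begin{equation}\label{eq:always}
\beta v^\star(\kappa\eps)\le2\beta\theta m=m/32.
\end{equation}

\emph{The \textsc{No} case.} Summing Lemma~\ref{lem:gadget}(ii) over the copies gives
\[
B_i(d)\le\tfrac3TA_{i-1}(d)+C\big[A_i(\psi\circ d)-A_{i-1}(\psi\circ d)\big].
\]
The last term telescopes, so $B(d)\le\frac{3m}TA(d)+CA(\psi\circ d)$. Suppose that $\ln\kappa\le m/(CT)$ and $m\ge CT/\theta$. Then~\eqref{eq:tan} and Lemma~\ref{lem:layer}(i) give
\begin{equation}\label{eq:no}
\beta v^\star(\kappa\eps)\le\beta\big[\theta(3m/T+C\ln\kappa)+C\big]\le5\beta\theta m/T<\theta m/32.
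\end{equation}

\emph{The \textsc{Yes} case.} Build a random cut recursively, starting with the cut that separates the ends of $H_0$. Inside the copy replacing a cut edge, use an independent set from Lemma~\ref{lem:gadget}(iii). Place the copy replacing an uncut edge on the side of its endpoints. Every edge of $H_i$ is cut with probability $(T+1)^{-i}$, so $W^i$ of them are cut in expectation. The cut metric $d$ therefore has $\E B_i(d)\ge1/16$ for each $i$.

Let the chains of the cut edges of $H_m$ fail. This distribution has $W^m=\eps$ failures in expectation, so it lies in the Wasserstein ball. In~\eqref{eq:Q}, give length one to the reliable links in the cut and length zero to all other links. For every design $x$ we obtain
\begin{equation}\label{eq:yes}
F(x,\eps)\ge c^\top x+\max\{0,\;m/16-c^\top x/\theta\}\ge\theta m/16.
\end{equation}

\emph{Deciding the formula.} By~\eqref{eq:no} and~\eqref{eq:yes}, a number as in (i) is below $\theta m/32$ exactly in the \textsc{No} case. A design as in (ii) has $c^\top x<\theta m/32$ in the \textsc{No} case. In the \textsc{Yes} case,~\eqref{eq:always} and~\eqref{eq:yes} force $c^\top x\ge\theta m/32$.

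The instance has encoding length $\nu^{O(m)}=2^{o(\nu)}$ and can be built in that time. Also $\ln n\le C'm\ln m$ for a constant $C'\ge1$ depending only on $\beta$, so $\ln n/\ln\ln n\le C'm$ for large $m$. With $c_\beta=1/(CC'T)$, the conditions for~\eqref{eq:no} hold for all large $\nu$. Either algorithm would therefore contradict ETH.
\end{proof}

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Let $\Lambda=\sqrt\kappa\ge2$. Choose $J\ge0$ such that $\Lambda^{-J-1}$ is smaller than every positive distance. Independently for $j=0,\dots,J$, draw:
\begin{itemize}
\item a radius $R_j$ with density $1/(R\ln\Lambda)$ on $[\Lambda^{-j-2}/4,\;\Lambda^{-j-1}/4]$;
\item a uniformly random order of $X$;
\item a Bernoulli variable $\chi_j$ with mean $\Lambda^{-j}$.
\end{itemize}
Let $f_j(u)$ be the first point of $\mathcal{B}(u,R_j)$ in the $j$th order. Define
\[
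d_0(u,w)=2\rho(f_0(u),f_0(w)),\qquad d_j(u,w)=\min\{1,\,2\Lambda^j\rho(f_j(u),f_j(w))\}\quad(j\ge1),
\]
and let $d=\max_j\chi_jd_j$. This is a pseudometric.

To prove (i), let $\delta=\rho(u,w)>0$, and let $j$ be the smallest index with $\delta>\Lambda^{-j-1}$. Then $\rho(f_j(u),f_j(w))\ge\delta-2R_j\ge\delta/2$. If $j=0$, then $d(u,w)\ge\delta$ always. Otherwise $\Lambda^j\delta\le1$, and $d(u,w)\ge\Lambda^j\delta$ with probability at least $\Lambda^{-j}$. In both cases (i) follows.

Next fix $u$ and $\delta\ge0$. Let $\mathcal{S}_j$ be the event that $f_j$ is not constant on $\mathcal{B}(u,\delta)$. Put $h(r)=\ln|\mathcal{B}(u,r)|$ for $r\ge0$ and $h(r)=-1$ for $r<0$. Condition on $R_j=R\ge\delta$. If the first point of $\mathcal{B}(u,R+\delta)$ lies in $\mathcal{B}(u,R-\delta)$, then all of $\mathcal{B}(u,\delta)$ is mapped to it. Using $1-y\le\ln(1/y)$, we obtain
\[
\P[\mathcal{S}_j\mid R_j=R]\le h(R+\delta)-h(R-\delta).
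\]
This also holds for $R<\delta$, since the right side is then at least one. The ranges of the radii have disjoint interiors, and $h$ increases from $-1$ to $\ln|X|$. Hence
\begin{equation}\label{eq:tele}
\sum_j\E\big[R_j\I[\mathcal{S}_j]\big]\le\frac1{\ln\Lambda}\int_{-\infty}^\infty\big(h(R+\delta)-h(R-\delta)\big)\,dR=\omega\delta,
\qquad\text{where }\omega=\frac{4(1+\ln|X|)}{\ln\kappa}.
\end{equation}
Note that $\beta\ge10+6\omega$. Since $\Lambda^{-j}\le4\kappa R_j$, the probability that $d$ does not vanish on $\mathcal{B}(u,\delta)$ is at most $\sum_j\Lambda^{-j}\P[\mathcal{S}_j]\le4\kappa\omega\delta$. This proves (iii), and also (ii) for pairs at distance zero.

For (ii), let $\delta=\rho(u,w)>0$. Then $\E\,d(u,w)\le\sum_j\Lambda^{-j}\E\,d_j(u,w)$ and
\[
\Lambda^{-j}d_j(u,w)\le(4R_j+2\delta)\,\I[\mathcal{S}_j].
\]
Let $j_0$ be the smallest $j\ge0$ with $\Lambda^{-j-2}/4<\delta$. For $j<j_0$ we have $\delta\le R_j$. By~\eqref{eq:tele}, the indices $j\le j_0+2$ therefore contribute at most $6\omega\delta+6\delta$. The remaining indices have $d_j\le1$ and contribute at most $2\Lambda^{-j_0-3}\le\Lambda^{-j_0-2}<4\delta$.
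\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Only the last inequality needs proof. Fix $x\ge0$, $\alpha\ge0$, an observation $\hat\xi$, and a point $(z,\ell,\pi)\in\Z^0$. Replace every link $e=uw$ by a path $u,e_1,e_2,e_3,w$ whose four edges have lengths $z_u,\ell_e,z_e,z_w$. The new graph has at most $3n$ vertices. Let $\rho$ be its shortest-path pseudometric, truncated at one. Summing~\eqref{eq:Z} along paths shows that $\pi^k_{s'_k}\le\rho(s_k,s'_k)$.

Draw $d$ from Lemma~\ref{lem:round}. Let $\xi$ consist of the following failures:
\begin{itemize}
\item those in $\hat\xi$;
\item every node $u$ for which $d$ does not vanish on $\mathcal{B}(u,z_u)$;
\item every link $e$ for which $d$ does not vanish on $\mathcal{B}(e_2,z_e)$.
\end{itemize}
By Lemma~\ref{lem:round}(iii), reliable components almost surely survive, and $\E\|\xi-\hat\xi\|_1\le\beta\kappa\|z-\hat\xi\|_1$.

Put $\ell'_e=d(e_1,e_2)$, so that $\E\ell'_e\le\beta\ell_e$. If $e=uw$ and both its ends survive, then $d(u,w)\le\ell'_e$. Hence $\dist_{\ell',\xi}(s_k,s'_k)\ge d(s_k,s'_k)$. Using $\ell'$ in~\eqref{eq:Q} and applying Lemma~\ref{lem:round}(i), we get
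\[
\sum_kb_k\pi^k_{s'_k}-\beta x^\top\ell-\beta\kappa\alpha\|z-\hat\xi\|_1\le\E\big[\Q(x,\xi)-\alpha\|\xi-\hat\xi\|_1\big].
\]
So each supremum in~\eqref{eq:vt} at $(\beta x,\beta\kappa\alpha)$ is at most the corresponding maximum in~\eqref{eq:dual} at $(x,\alpha)$. These maxima are non-negative. The objective of~\eqref{eq:vt} at $(\beta x,\beta\kappa\alpha)$ is therefore at most $\beta$ times the objective of~\eqref{eq:dual} at $(x,\alpha)$ with radius $\kappa\eps$. Minimize over $(x,\alpha)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:layer}]
(i) Give the reliable link of $e$ capacity $C_1a_e$. Give every chain link a capacity equal to the total demand. The capacity constraints on chains are then redundant, so the maximum in~\eqref{eq:Q} is attained by some $\ell$ that vanishes on chains. Let $d=\min\{1,\dist_{\ell,\xi}\}$ on $X$. Then $d(e)$ is at most the length of the reliable link of $e$. Also, $d(e)>0$ only if each of the $\lceil Sa_e\rceil$ chains of $e$ contains a failure. Thus
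\[
\Q(x,\xi)\le B(d)-C_1A(d)\le C_2A(\I[d>0])\le C_2\|\xi\|_1/S.
\]
Every distribution in the ball has $\E\|\xi\|_1\le\eps$, which proves the claim.

(ii) Let $p$ be a univariate polynomial of degree at most $t$. Markov's inequality for polynomials gives $\max_{[0,L]}|p'|\le(2t^2/L)\max_{[0,L]}|p|=\frac12\max_{[0,L]}|p|$. Every point of $[0,L]$ is within distance one of $[L]$, so $|p(0)|\le2\max_{j\in[L]}|p(j)|$. By the Hahn--Banach theorem, there are $\gamma_1,\dots,\gamma_L$ with
\[
\sum_j|\gamma_j|\le2\qquad\text{and}\qquad p(0)=\sum_j\gamma_jp(j)\quad\text{for all such }p.
\]

We construct a random vector satisfying~\eqref{eq:level}. Give the reliable link of $e$ length $\rho(e)$, give chain links length zero, and put $\pi^k_u=\rho(s_k,u)$ for $u\in X$. These values are deterministic and satisfy all constraints that do not involve chains.

Treat the chains independently. Consider a chain from $u$ to $w$, and write $z=\rho(u,w)$. Let a uniformly random set of $J$ of its links fail, where
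\[
\P[J=j]=\mu_j=2z|\gamma_j|/j\quad(j\in[L]),\qquad \P[J=0]=\mu_0=1-\sum_{j\in[L]}\mu_j.
\]
Here $\mu_0\ge1-4z\ge0$ and $\E J\le4z$. Define $h(0)=0$, and $h(j)=1+\mu_0\gamma_j/\mu_j$ for $j\ge1$ with $\mu_j>0$. For every univariate $p$ of degree at most $t$,
\[
\E[(1-h(J))p(J)]=\mu_0\Big(p(0)-\sum_j\gamma_jp(j)\Big)=0.
\]
The conditional expectation given $J$ of a polynomial in $\xi$ of degree at most $t$ is a polynomial in $J$ of degree at most $t$. Indeed, $r$ given links of this chain all fail with conditional probability $\binom Jr/\binom Lr$, and the other chains are independent of it. So $1-h(J)$ is orthogonal to every polynomial in $\xi$ of degree at most $t$.

For commodity $k$, put $\delta=\pi^k_w-\pi^k_u$, so that $|\delta|\le z$. Define the interior potentials by letting the increment of $\pi^k$ across the $l$th link of the chain be
\[
\xi_l\,\frac{\delta\,h(J)}J+\I[l=1]\,\delta\,(1-h(J)),
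\]
where the first term is zero if $J=0$. The increments sum to $\delta$, as they must. The first term has absolute value at most $\xi_l$, because $z|h(j)|/j\le z+\frac12\le1$. The second term contributes zero to~\eqref{eq:level}. Hence~\eqref{eq:level} holds for both orientations of every chain link.

The mean of this random vector lies in $\Z^t$. Its failure coordinates sum to at most $4\sum_e\lceil Sa_e\rceil\rho(e)\le\eps$, and its lengths satisfy $x^\top\ell=c^\top x$ for every $x$. Substituting it into~\eqref{eq:vt} gives $v^t(\eps)\ge B(\rho)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fold}]
\emph{The space.} Let $q$ be the smallest odd integer with $q\ge\max\{3,\sqrt m\}$, so that $q\le3\sqrt m$. Put
\[
\lambda=2\cos\frac{\pi}{2q},\qquad r_i=\frac{\lambda^{-i}}{100}\quad(0\le i\le m).
\]
Then $\sqrt3\le\lambda<2$ and $m(2-\lambda)\le\pi^2/4$.

Let $\mathbb{T}=\mathbb{R}^2/\mathbb{Z}^2$ be the flat torus. For $i\in[m]$, choose a maximal set $C_i\subset\mathbb{T}$ with pairwise distances at least $2r_i$, and define
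\[
\phi_i(y)=\max\{0,\;r_i/4-\dist(y,C_i)\},\qquad K_i=\{y:\dist(y,C_i)\le r_i/8\}.
\]
The discs of radius $2r_i$ around $C_i$ cover $\mathbb{T}$, so $K_i$ has area at least $2^{-8}$. If $y\in K_i$, then $\phi_i(y)\ge r_i/8$. Moreover, $\phi_i$ vanishes on the circle of radius $r_i$ around such a $y$, since this circle is at distance at least $7r_i/8$ from $C_i$.

Let $Y\subset\mathbb{T}\times\mathbb{R}^m$ be the set of points $(y,\sigma_1\phi_1(y),\dots,\sigma_m\phi_m(y))$ with $y\in\mathbb{T}$ and $\sigma\in\{\pm1\}^m$. Its metric is the maximum of the torus distance and the $\ell_\infty$ distance, and its diameter is at most one. Each $\phi_i$ is $1$-Lipschitz, so every fixed $\sigma$ gives an isometric copy of $\mathbb{T}$. Hence some set $X\subset Y$ of size $O(2^mr_m^{-2})=O(8^m)$ is within $r_m/16$ of every point of $Y$. Let $\rho$ be one quarter of the metric on $X$.

Write $\langle y,\sigma\rangle$ for the point of $X$ nearest to the point of $Y$ given by $(y,\sigma)$, with ties broken by a fixed order of $X$. Let $\sigma^i$ be $\sigma$ with its $i$th sign reversed. Note that $\langle y,\sigma\rangle=\langle y,\sigma^i\rangle$ whenever $\phi_i(y)=0$.

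\emph{The weights.} Let $y\in\mathbb{T}$, the signs $\sigma$, and a unit vector $\theta\in\mathbb{R}^2$ be independent and uniform. Define
\[
A_i(d)=\frac1{r_i}\E\,d\big(\langle y,\sigma\rangle,\langle y+r_i\theta,\sigma\rangle\big),\qquad
B_i(d)=\frac1{r_i}\E\Big[\I[y\in K_i]\,d\big(\langle y,\sigma\rangle,\langle y,\sigma^i\rangle\big)\Big],
\]
and let
\[
A=2A_m+(2-\lambda)\sum_{i=1}^{m-1}A_i,\qquad B=\sum_{i=1}^mB_i.
\]
Both are non-negative combinations of distances in $X$, which defines the weights and the commodities. The total weight in $A$ is $O(1/r_m)=O(2^m)$.

Passing from $Y$ to $X$ changes a distance by at most $r_m/8$ before scaling. So $A_i(\rho)\le9/32$, and $A(\rho)\le\frac9{32}(2+\pi^2/4)\le3/2$. Similarly, $B_i(\rho)\ge2^{-8}\cdot\frac14\cdot(\frac14-\frac18)=2^{-13}$.

\emph{The inequality at one scale.} Fix $i\in[m]$ and a pseudometric $d\le1$. Let $\theta_j$ be $\theta$ rotated through the angle $j(\pi-\pi/q)$. Since $q$ is odd, $\theta_q=\theta_0$, and we read indices modulo $q$. Also $|\theta_{j+1}-\theta_j|=\lambda$. Put
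\[
o^+=\langle y,\sigma\rangle,\quad o^-=\langle y,\sigma^i\rangle,\quad
p_j^+=\langle y+r_i\theta_j,\sigma\rangle,\quad p_j^-=\langle y+r_i\theta_j,\sigma^i\rangle,
\]
and consider the defects
\[
D_j^\pm(d)=d(o^\pm,p_j^\pm)+d(o^\pm,p_{j+1}^\pm)-d(p_j^\pm,p_{j+1}^\pm)\ge0.
\]
The segment from $y+r_i\theta_j$ to $y+r_i\theta_{j+1}$ has length $\lambda r_i=r_{i-1}$. Its starting point and direction are independent and uniform. Therefore
\begin{equation}\label{eq:defect}
\E\,D_j^\pm(d)=r_i\big(2A_i(d)-\lambda A_{i-1}(d)\big).
\end{equation}
The same statements hold for the pseudometric $\psi\circ d$.

Now let $y\in K_i$. Then $p_j^+=p_j^-$ for every $j$; call this point $p_j$. The differences $w_j=d(o^-,p_j)-d(o^+,p_j)$ satisfy $w_j+w_{j+1}=D_j^-(d)-D_j^+(d)$. As $q$ is odd,
\[
2w_j=\sum_{l=0}^{q-1}(-1)^l(w_{j+l}+w_{j+l+1})\le\sum_{l=0}^{q-1}\big(D_l^+(d)+D_l^-(d)\big).
\]
By~\eqref{eq:ent}, some $j\in\{0,1\}$ has $d(o^+,p_j)\le D_0^+(\psi\circ d)$. For this $j$,
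\[
d(o^+,o^-)\le2d(o^+,p_j)+w_j\le2D_0^+(\psi\circ d)+\frac12\sum_{l=0}^{q-1}\big(D_l^+(d)+D_l^-(d)\big).
\]
The right side is non-negative for $y\notin K_i$ as well. Taking expectations and using~\eqref{eq:defect} gives
\[
B_i(d)\le q\,(2A_i-\lambda A_{i-1})(d)+2\,(2A_i-\lambda A_{i-1})(\psi\circ d).
\]

\emph{Summation over scales.} We have $\sum_{i=1}^m(2A_i-\lambda A_{i-1})=A-\lambda A_0$, and $A_0$ is non-negative on pseudometrics. Hence $B(d)\le qA(d)+2A(\psi\circ d)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Since $v^0\ge v^1$, we may assume $t\ge1$. In both parts we use the two-layer network with $c_e=\rho(e)$, $L=4t^2$, $S=|\mathcal{E}|$ and $\eps=7S$, over a space with $A(\rho)\le3/2$. It has $O\big(t^2|X|^2(1+\sum_ea_e)\big)$ components, and Lemma~\ref{lem:layer}(ii) gives $v^t(\eps)\ge B(\rho)$.

(i) Use Lemma~\ref{lem:fold} with $m=\lfloor\frac1{28}\log_2n\rfloor$, and let $\mathcal{E}$ be the set of all pairs in $X$. The number of components is $O(t^2128^m)=O(n^{11/12})$, and $v^t(\eps)\ge2^{-13}m$. By~\eqref{eq:tan}, the hypothesis of Lemma~\ref{lem:layer}(i) holds with $C_1=3\sqrt m+2\ln\kappa$ and $C_2=2/\kappa$. Therefore
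\[
v^\star(\kappa\eps)\le\tfrac32(3\sqrt m+2\ln\kappa)+14,
\]
which proves (i).

(ii) Let $(X,\mathcal{E})$ be a $3$-regular expander on $h=\Theta(n^{1/10})$ vertices, so that every $U\subseteq X$ has $\Omega(|U|(h-|U|)/h)$ boundary edges. Let $\rho=\min\{1/4,\dist/\ln h\}$ and $a_e=\ln h/|\mathcal{E}|$. Spread one unit of demand evenly over all pairs. The network has $o(n)$ components, and $A(\rho)\le1$. Balls of radius $\frac14\ln h$ in the expander contain $o(h)$ vertices, so $B(\rho)=\Omega(1)$.

A pseudometric $d\le1$ partitions $X$ into classes $U_j$ of points at mutual distance zero. By expansion,
\[
B(d)\le O(h^{-2})\sum_j|U_j|(h-|U_j|)\le O(h^{-1})\sum_{e\in\mathcal{E}}\I[d(e)>0]=O(1/\ln h)\,A(\I[d>0]).
\]
Lemma~\ref{lem:layer}(i) with $C_1=0$ gives $v^\star(\kappa\eps)=O(\kappa/\ln n)$, which proves (ii).
\end{proof}

\end{document}
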